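\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}

\title{\huge Average Age of Computing: A Short Derivation\\ for Stationary Tandem Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An offloaded task is first transmitted and then processed, and its result may miss a deadline. The Age of Computing (AoC) of Chen, Zhuang, and Yang measures these three effects together. Their main result gives the time-average AoC under a soft deadline, as a general expression and, for a stable first-come, first-served M/M/1-M/M/1 tandem in steady state, in closed form. We give a short, self-contained proof of both parts. The difficult term is the correlation between the inter-arrival time of a task and its waiting time at the second queue. The original proof takes this term from earlier work, where it is a triple integral of conditional densities. We show that it is the mean of a product of two independent variables, using the independence of the minimum and the difference of two independent exponentials. The same fact yields the steady state, so no result of queuing theory is assumed. The deadline term reduces in one line to the tail of the delay. We prove the general expression for every stationary ergodic first-come, first-served system with a positive, finite mean inter-arrival time. Its hard-deadline counterpart follows whenever tasks meet the deadline with positive probability.
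\end{abstract}

\section{Introduction}\label{sec:intro}
Sensing and control applications often send their data to an edge server, which must process the data before anyone can act on it. In such communication and computation cooperative networks, a result ages in two queues, one at the transmitter and one at the server. The Age of Information (AoI) \cite{Kaul} records the time since the most recently delivered update was generated. Chen, Zhuang, and Yang \cite{CZY} introduced the {\it Age of Computing (AoC)}, which also accounts for a deadline.

The main result of \cite{CZY} evaluates the time-average AoC under a soft deadline. It consists of a general expression \cite[Theorem~1]{CZY} and its closed form for two exponential servers with Poisson arrivals \cite[Theorem~2]{CZY}. In this paper, we give a simpler proof of that result. It rests on one observation: on the event that a task waits at the second queue, its inter-arrival time coincides with a random variable that is {\it independent} of that waiting time.

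\subsection{Related Work}\label{subsec:related}
Two lines of work are relevant. One computes average ages in tandem queues. The other concerns the reversibility of exponential servers and supplies our tool.

\subsubsection{Freshness in Tandem Queues}
Kaul, Yates, and Gruteser \cite{Kaul} expressed the average AoI through $\E[X_kT_k]$, where $X_k$ is the inter-arrival time and $T_k$ is the delay. Inoue {\it et al.} \cite{Inoue} treated stationary ergodic systems by integrating between consecutive departures. We use the same decomposition for the general expression.

For the M/M/1-M/M/1 tandem, the average AoI was obtained by Kam, Molnar, and Kompella \cite{Kam} and by Qin {\it et al.} \cite[Proposition~1]{Qin}. An appendix of \cite{ACP} also analyzes this system. The proof in \cite{Qin} finds the density of the inter-departure time of the first queue given $X_k$. It separates a busy server from an idle one, obtains a piecewise density, and inserts it into a triple integral. More recently, Miguelez {\it et al.} \cite{Miguelez} recovered the formula from the known M/M/1 age and a separately computed correlation term.

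The proof of the AoC formula in \cite{CZY} quotes \cite[Proposition~1]{Qin} and the classical steady-state laws. It then finds the densities of the delay and of the time until computation starts, and subtracts their truncated second moments, separately for equal and unequal service rates. Together, \cite{CZY} and \cite{Qin} form the only proof of the full AoC formula that we know of, and they are our point of comparison.

\subsubsection{Reversibility of Exponential Servers}
Burke \cite{Burke} showed that a stationary M/M/1 queue has Poisson output. Reich \cite{Reich} showed that the system times of one customer at two such queues in tandem are independent. Bal\'azs, Cator, and Sepp\"al\"ainen \cite[Lemma~4.1]{BCS} use a three-variable form of Burke's theorem in last-passage percolation. Part~(ii) of our Lemma~\ref{lem:swap} is their lemma, and part~(iii) is one step of their time reversal \cite[Section~4.1]{BCS}. They argue with moment generating functions. The exchange argument that we use instead is folklore, and we claim no novelty for the lemma or its proof.

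\subsection{Contributions}\label{subsec:contributions}
The formulas below are those of \cite{CZY}. Our contribution is the derivation of the closed form for the stable M/M/1-M/M/1 tandem (see Theorem~\ref{thm:closed}), which is simpler in three respects.
\begin{itemize}
\item[(i)] The correlation terms factor by a pathwise identity \big(see \eqref{eq:key}\big). Means of exponential variables replace the conditional densities and the triple integral of \cite{Qin}.
\item[(ii)] The deadline term is read off from the tail of the delay \big(see \eqref{eq:penalty}\big). We need neither the law of the time until computation starts nor a truncated second moment. Equal and unequal rates differ only in the final substitution.
\item[(iii)] The lemma behind (i) also gives the steady state. We therefore assume no AoI formula and neither Burke's nor Reich's theorem.
\end{itemize}
We prove the general expression (see Theorem~\ref{thm:general}) for stationary ergodic systems with a positive, finite mean inter-arrival time. If tasks meet the deadline with positive probability, the hard-deadline expression \cite[Theorem~4]{CZY} is a consequence (see Theorem~\ref{thm:hard}). We do not revisit the other parts of \cite{CZY}, namely the density representation for G/G/1-G/G/1 systems, the light-traffic approximations, the throughput analysis, and the scheduling policies.

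Section~\ref{sec:model} recalls the model. Sections~\ref{sec:soft} and~\ref{sec:hard} treat the soft and the hard deadline, and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Age of Computing}\label{sec:model}
In this section, we recall the metric of \cite{CZY} and list the general facts on which the proofs rely.

\subsection{Definition}
Tasks pass through a transmitter and then a computational node. Each has one server and an unlimited buffer, and serves first-come, first-served (FCFS). Task $k\in\mathbb{Z}$ arrives at time $\tau_k$, with $\tau_0=0$. Its computation starts at $\tau_k''\geq\max(\tau_k,\tau_{k-1}')$ and ends at $\tau_k'$. Its inter-arrival time, delay, and computation time are
\begin{align*}
X_k=\tau_k-\tau_{k-1},\quad T_k=\tau_k'-\tau_k,\quad S_{k,c}=\tau_k'-\tau_k''.
\end{align*}
We write $S_{k,t}$ for its transmission time and $U_{k,t}$, $U_{k,c}$ for its system times in the two queues, so that $T_k=U_{k,t}+U_{k,c}$. Also, $x^{\pm}=\max(\pm x,0)$, and $\Exp(r)$ is the exponential law of rate $r$.

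Fix a deadline $w>0$. If the deadline is {\it soft}, every task is valid. If it is {\it hard}, task $k$ is valid exactly when $T_k\leq w$. Let
\begin{align*}
G(t)&=\max\{k:\tau_k'\leq t\},\quad P(t)=\max\{k:\tau_k''\leq t\},\\
N(t)&=\max\{k:\tau_k'\leq t,\ \text{task $k$ is valid}\}.
\end{align*}
Let $\hat\epsilon_n$ be the fraction of tasks $1,\dots,n$ with delay above $w$, and set $\hat\epsilon_n=0$ for $n\leq0$.

\begin{definition}\label{def:aoc}
(AoC \cite{CZY}). With validity understood according to the type of deadline,
\begin{align*}
c_{\text{soft}}(t)&=t-\tau_{N(t)}+1_{\{P(t)>G(t)\}}\,\hat\epsilon_{G(t)}(t-\tau_{P(t)}-w)^+,\\
c_{\text{hard}}(t)&=t-\tau_{N(t)}.
\end{align*}
For $x\in\{\text{soft},\text{hard}\}$, the average AoC is
\begin{align*}
\Theta_x=\lim_{t\to\infty}\frac1t\int_0^t c_x(s)\,ds.
\end{align*}
\end{definition}

\subsection{Stationarity and Standard Facts}
\begin{assumption}\label{ass:ergodic}
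The sequence $\{(X_k,T_k,S_{k,c})\}_k$ is stationary and ergodic, and $0<\E[X_k]<\infty$.
\end{assumption}
In \cite{CZY}, the stationary sequences are treated as i.i.d.\ in order to apply the law of large numbers. Assumption~\ref{ass:ergodic} covers that case and also allows successive delays to be dependent, as they are in a queue. For the M/M/1-M/M/1 tandem, we verify it in the proof.

We use three textbook facts \cite[Chapters~6 and~7]{Breiman}. The last is needed only for the hard deadline.
\begin{itemize}
\item[(F1)] Along a stationary ergodic sequence, the averages of a nonnegative function of finitely many consecutive terms converge almost surely (a.s.) to its mean in $[0,\infty]$.
\item[(F2)] A Markov chain with no two disjoint nonempty absorbing sets has at most one stationary law, and it is ergodic under that law.
\item[(F3)] Cut a stationary ergodic sequence into blocks at its visits to a set of positive probability. Given a visit at index $0$, the blocks form a stationary ergodic sequence.
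\end{itemize}

\section{AoC under the Soft Deadline}\label{sec:soft}
We first state the general expression (Section~\ref{subsec:general}). We then give the lemma on one exponential server (Section~\ref{subsec:swap}) from which the closed form follows (Section~\ref{subsec:closed}).

\subsection{General Expression for $\Theta_{\text{soft}}$}\label{subsec:general}
The lateness that task $k$ accumulates during its computation is
\begin{align}\label{eq:J}
J_k&=\int_{T_k-S_{k,c}}^{T_k}(s-w)^+\,ds\nonumber\\
&=\tfrac12\big((T_k-w)^+\big)^2-\tfrac12\big((T_k-S_{k,c}-w)^+\big)^2.
\end{align}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:ergodic} hold, and put $\epsilon_w=\Pr(T_k>w)$. Then $\Theta_{\text{soft}}$ exists a.s.\ in $[0,\infty]$, and
\begin{align}\label{eq:general}
\Theta_{\text{soft}}=\frac{\E[X_kT_k]+\frac12\E[X_k^2]}{\E[X_k]}+\epsilon_w\frac{\E[J_k]}{\E[X_k]}.
\end{align}
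\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}
Taking the expectations of the two squares in \eqref{eq:J} separately gives the form in \cite[Theorem~1]{CZY}, whenever that form is defined.

\subsection{One Task at an Exponential Server}\label{subsec:swap}
Consider a task that reaches a FCFS server $X$ time units after its predecessor and needs service $S$. Let the predecessor have system time $U$. The task's waiting time, its system time, and the gap between the two departures are, respectively,
\begin{align}\label{eq:step}
W=(U-X)^+,\ \ U'=S+W,\ \ Y=S+(X-U)^+.
\end{align}

\begin{lemma}\label{lem:swap}
Let $0<\lambda<\mu$, and let $X\sim\Exp(\lambda)$, $U\sim\Exp(\mu-\lambda)$, and $S\sim\Exp(\mu)$ be independent. Put $Z=\min(X,U)$. Then:
\begin{itemize}
\item[(i)] $Z\sim\Exp(\mu)$ is independent of $W$, and $\E[W]=\frac{\lambda/\mu}{\mu-\lambda}$;
\item[(ii)] $(Y,U',Z)$ has the same law as $(X,U,S)$;
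\item[(iii)] $X=Z+(Y-U')^+$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:swap}.
\end{proof}
In a tandem, $Y$ is the inter-arrival time at the second queue. The calculation in \cite{Qin} needs the law of $Y$ given $X$. Lemma~\ref{lem:swap} goes in the opposite direction: it writes $X$ in terms of $Y$ and two variables independent of $Y$.

\subsection{Average AoC in M/M/1-M/M/1 Systems}\label{subsec:closed}
Now let $X_k\sim\Exp(\lambda)$, $S_{k,t}\sim\Exp(\mu_t)$, and $S_{k,c}\sim\Exp(\mu_c)$, all mutually independent. For $i\in\{t,c\}$, put $\rho_i=\lambda/\mu_i$, $\delta_i=1-\rho_i$, and $\zeta_i=e^{-\mu_i\delta_iw}$. We abbreviate
\begin{align*}
a=\mu_t\delta_t=\mu_t-\lambda,\qquad b=\mu_c\delta_c=\mu_c-\lambda.
\end{align*}

\begin{theorem}\label{thm:closed}
Let $0<\lambda<\min(\mu_t,\mu_c)$. In steady state, a.s.,
\begin{align}\label{eq:compact}
\Theta_{\text{soft}}=\Delta+\rho_c\Pr(T_k>w)\,\E[(T_k-w)^+],
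\end{align}
where
\begin{align}\label{eq:Delta}
\Delta=\frac1\lambda+\frac1{\mu_t}+\frac1{\mu_c}+\frac{\rho_t^2}{a}+\frac{\rho_c^2}{b}+\frac{\rho_t\rho_c}{\mu_t+\mu_c-\lambda}.
\end{align}
Explicitly, for $\mu_t\neq\mu_c$,
\begin{align}\label{eq:unequal}
\Theta_{\text{soft}}=\Delta+\frac{\lambda\mu_c(\delta_ca)^2}{(\mu_c-\mu_t)^2}
\Big(\frac{\zeta_t}{a}-\frac{\zeta_c}{b}\Big)\Big(\frac{\zeta_t}{a^2}-\frac{\zeta_c}{b^2}\Big),
\end{align}
and for $\mu_t=\mu_c$,
\begin{align}\label{eq:equal}
\Theta_{\text{soft}}=\Delta+\lambda\zeta_t^2(1+aw)\Big(\frac{2}{\mu_t^2\delta_t}+\frac{w}{\mu_t}\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}
Equations \eqref{eq:unequal} and \eqref{eq:equal} are the two formulas of \cite[Theorem~2]{CZY}.

\begin{remark}
(Order of the Servers) Exchanging $\mu_t$ and $\mu_c$ preserves $\Delta$ and the law of $T_k$, but changes the factor $\rho_c$ in \eqref{eq:compact}. Thus, contrary to a comment in \cite[Section~VI-A]{CZY}, $\Theta_{\text{soft}}$ is not symmetric in the two rates. If they differ, it is strictly smaller when the computational node has the larger rate.
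\end{remark}

\section{AoC under the Hard Deadline}\label{sec:hard}
The hard-deadline AoC is the soft-deadline AoC of the valid tasks alone, so no further area calculation is needed. Let $M=\min\{n\geq1:T_n\leq w\}$, and let $\E^\circ$ denote expectation given that task $0$ is valid.

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{ass:ergodic} hold, and suppose that $\Pr(T_k\leq w)>0$. Then, a.s.,
\begin{align}\label{eq:hard}
\Theta_{\text{hard}}=\frac{\E^\circ\big[T_M\sum_{j=1}^MX_j\big]+\frac12\E^\circ\big[(\sum_{j=1}^MX_j)^2\big]}{\E^\circ\big[\sum_{j=1}^MX_j\big]}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}
For the stable M/M/1-M/M/1 tandem, one exchange of two exponential variables gives both the steady state and the correlation between inter-arrival time and delay. With the tail of the delay, these determine the average AoC under the soft deadline.

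Two questions are left for further work. (1) Lemma~\ref{lem:swap} can be applied at each server of a longer line, for which \cite{Miguelez} gives bounds on the average AoI. It would be useful to extract a compact exact formula. (2) An exact evaluation of \eqref{eq:hard} involves runs of late tasks, whereas our argument looks only at two consecutive tasks.

\appendices

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
On $[\tau_{k-1}',\tau_k')$ we have $N(t)=G(t)=k-1$. Moreover, $P(t)>G(t)$ exactly on the part $[\tau_k'',\tau_k')$, where $P(t)=k$. The interval has length $L_k=X_k+T_k-T_{k-1}$, and the integral of $c_{\text{soft}}$ over it is $I_k+\hat\epsilon_{k-1}J_k$, where
\begin{align*}
I_k=\int_{T_{k-1}}^{X_k+T_k}\!s\,ds=X_kT_k+\tfrac12X_k^2+\tfrac12(T_k^2-T_{k-1}^2).
\end{align*}

Average over $1\leq k\leq n$. By (F1), the averages of the nonnegative variables $L_k$, $X_k$, $I_k$, and $X_kT_k+\frac12X_k^2$ converge a.s. The telescoping terms $(T_n-T_0)/n$ and $(T_n^2-T_0^2)/(2n)$ tend to $0$ in probability by stationarity, hence a.s.\ along a subsequence. So the averages of $L_k$ and $I_k$ tend to $\E[X_k]$ and $\E[X_kT_k+\frac12X_k^2]$, respectively.

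Again by (F1), $\hat\epsilon_k\to\epsilon_w$ and the averages of $J_k\geq0$ tend to $\E[J_k]$. Hence those of $\hat\epsilon_{k-1}J_k$ tend to $\epsilon_w\E[J_k]$. (If $\epsilon_w=0$, then $J_k=0$ a.s.) Dividing area by length gives \eqref{eq:general} along the times $\tau_n'$. The full limit follows because $c_{\text{soft}}\geq0$ and $\tau_{n+1}'/\tau_n'\to1$. \qed

\section{Proof of Lemma~\ref{lem:swap}}\label{app:swap}
Put $D=X-U$. Then
\begin{align*}
(X,U,S)&=(Z+D^+,\ Z+D^-,\ S),\\
(Y,U',Z)&=(S+D^+,\ S+D^-,\ Z).
\end{align*}
By the first line, the density of $(Z,D)$ on $(0,\infty)\times\mathbb{R}$ is the product $\lambda(\mu-\lambda)e^{-\mu z}\cdot e^{-\lambda d^+-(\mu-\lambda)d^-}$. Thus $Z$, $S$, $D$ are independent, and $Z$, like $S$, is $\Exp(\mu)$. Since $W=D^-=U-Z$, we get (i). The two lines differ by exchanging $Z$ and $S$, which gives (ii). Since $Y-U'=D$, we get (iii). \qed

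\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Fix $k$ and drop it from $X_k,S_{k,t},S_{k,c},T_k,J_k$. Write $U_t,U_c$ for the system times of task $k-1$, which are independent of $(X,S_t,S_c)$, and $U_t',U_c'$ for those of task $k$. The transmitter applies \eqref{eq:step} to $(X,U_t,S_t)$ and produces $W_t$, $U_t'$, and $Y$. The computational node applies it to $(Y,U_c,S_c)$ and produces $W_c$ and $U_c'$. Put $Z_t=\min(X,U_t)$ and $Z_c=\min(Y,U_c)$.

{\bf Step 1}. We find the steady state. Suppose that $U_t\sim\Exp(a)$ and $U_c\sim\Exp(b)$ are independent. By Lemma~\ref{lem:swap}(ii),
\begin{align}\label{eq:indep}
Z_t,\ U_t',\ Y,\ U_c,\ S_c\quad\text{are independent},
\end{align}
with $U_t'\sim\Exp(a)$ and $Y\sim\Exp(\lambda)$. The lemma therefore also applies to $(Y,U_c,S_c)$. It gives $U_c'\sim\Exp(b)$, and $U_c'$ is independent of $U_t'$ by \eqref{eq:indep}.

The assumed law thus reproduces itself, and it defines a stationary law of the Markov chain $(X_k,S_{k,c},U_{k,t},U_{k,c})$. Driven by the same inputs, any two states have the same successor when the next inter-arrival time exceeds both delays. This has positive probability, so no two nonempty absorbing sets are disjoint. By (F2), we have found the unique steady state, and Assumption~\ref{ass:ergodic} holds.

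{\bf Step 2}. We evaluate the first term of \eqref{eq:general}. If $W_t>0$, then $X=Z_t$. If $W_c>0$, then $Y=Z_c$. Since $X=Z_t+(Y-U_t')^+$ by Lemma~\ref{lem:swap}(iii),
\begin{align}\label{eq:key}
XW_t=Z_tW_t,\quad XW_c=\big(Z_t+(Z_c-U_t')^+\big)W_c.
\end{align}
On each right-hand side the two factors are independent. For the first, this is Lemma~\ref{lem:swap}(i). For the second, $Z_c$ and $W_c$ are functions of $(Y,U_c)$ and are independent by Lemma~\ref{lem:swap}(i), so \eqref{eq:indep} makes $Z_t,U_t',Z_c,W_c$ independent.

Now $(Z_c-U_t')^+=Z_c-\min(Z_c,U_t')$, and this minimum is exponential with rate $\mu_c+a=\mu_t+b$. Taking means in \eqref{eq:key},
\begin{align*}
\lambda\E[XW_t]&=\frac{\lambda}{\mu_t}\cdot\frac{\rho_t}{a}=\frac{\rho_t^2}{a},\\
\lambda\E[XW_c]&=\lambda\Big(\frac1{\mu_c}+\frac1{\mu_t}-\frac1{\mu_t+b}\Big)\frac{\rho_c}{b}
=\frac{\rho_c^2}{b}+\frac{\rho_t\rho_c}{\mu_t+b}.
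\end{align*}
Finally, $T=S_t+S_c+W_t+W_c$, the service times are independent of $X$, and $\frac\lambda2\E[X^2]=1/\lambda$. Hence the first term of \eqref{eq:general} is $\Delta$.

{\bf Step 3}. We evaluate the second term. The time $R=T-S_c=U_t'+W_c$ is independent of $S_c$, and $\Pr(S_c>s)$ is $1/\mu_c$ times the density of $S_c$. Therefore
\begin{align}\label{eq:penalty}
\E[J]&=\int_0^\infty\Pr(S_c>s)\,\E[(R+s-w)^+]\,ds\nonumber\\
&=\E[(T-w)^+]/\mu_c,
\end{align}
which proves \eqref{eq:compact}.

By Step~1, $T$ is a sum of independent $\Exp(a)$ and $\Exp(b)$ variables, so $\Pr(T>w)=e^{-aw}+\int_0^wae^{-au-b(w-u)}du$. Also, $\E[(T-w)^+]=\int_w^\infty\Pr(T>s)\,ds$. For $a\neq b$, these two quantities equal
\begin{align*}
\frac{ab}{b-a}\Big(\frac{\zeta_t}{a}-\frac{\zeta_c}{b}\Big)
\quad\text{and}\quad
\frac{ab}{b-a}\Big(\frac{\zeta_t}{a^2}-\frac{\zeta_c}{b^2}\Big).
\end{align*}
For $a=b$, they equal $(1+aw)\zeta_t$ and $(2/a+w)\zeta_t$. Inserting them into \eqref{eq:compact}, with $b-a=\mu_c-\mu_t$ and $\rho_cb^2=\lambda\mu_c\delta_c^2$, gives \eqref{eq:unequal} and \eqref{eq:equal}. \qed

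\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Let $p=\Pr(T_k\leq w)$. Condition on task $0$ being valid, and keep only the valid tasks. By (F3), they form a stationary ergodic FCFS stream, in which the task following task $0$ has inter-arrival time $\sum_{j=1}^MX_j$ and delay $T_M$. By (F1), a fraction $p$ of all tasks is kept, so the mean inter-arrival time of this stream is $\E[X_k]/p\in(0,\infty)$.

No task of the stream is late, so its soft-deadline AoC is $c_{\text{hard}}$. Theorem~\ref{thm:general}, whose proof uses only the timestamps, applies with $\epsilon_w=0$ and gives \eqref{eq:hard} a.s.\ on $\{T_0\leq w\}$. The event that \eqref{eq:hard} holds is invariant under a shift of the task indices and has probability at least $p>0$. By ergodicity, it has probability one. \qed

\end{document}
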